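# There and Back Again: Tight Bounds on Thoughts and Tool Calls for State Space Models with One Memory Pointer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malach et al. (2025) showed that interactive memory tools let State Space Models (SSMs) solve problems of unbounded size. Their arithmetic experiments use a tool that appends the model's thoughts to a memory and reads them back through pointers. We determine how long trajectories must be when one pointer reads this memory. Suppose a model with at most $n^{1-\epsilon}$ bits of state multiplies two random $n$-digit numbers, or sorts a random $n$-token list, using $T$ steps and $W\le T$ memory cells. We prove that $W\log(2T/W)=\Omega(n\log n)$, even if the model is randomized, can overwrite cells, and has random access to its input. Without random access, the same bound holds for addition. Thus these tasks need $\Omega(n\log n)$ steps, and a chain of thought of linear length forces $n^{1+\Omega(1)}$ tool calls. Models that depend on $n$ and have $O(\log n)$ bits of state attain the whole trade-off, up to constant factors in $W$ and $T$. The lower bound extends to several pointers if the model switches between them rarely.

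## 1 Introduction

The appeal of SSMs is that every token costs the same to generate, however long the sequence becomes. The price is a bounded state, which cannot hold a large problem. Malach et al. (2025) proved that interaction with an external memory removes this obstacle: with a read/write tape and suitable training trajectories, an SSM can length-generalize on any computable task. Since tokens have constant cost, the efficiency of such a system is decided by the length of its trajectories.

Their experiments suggest that trajectories can be short. Instead of a tape, they use a *pointer-based memory*. Thoughts are appended to the memory, pointers move over it one cell at a time, and the pointer commands themselves are discarded. With this tool they obtain linear-length trajectories for addition, and for multiplying an $n$-digit number by a number with one or two digits. The tool can write at the end of the memory while reading elsewhere, so the classical lower bounds for a single tape do not apply to it.

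The goal of this work is to find how far this efficiency extends. We study addition, multiplication and sorting, which Malach et al. give as examples of long-form generation. We allow one pointer into the memory, and optionally random access to the input. With this option, the model covers their addition algorithm and both of their Tower of Hanoi algorithms. We count the total number of steps $T$ and the final memory size $W$, which consists of the input, the thoughts and the output.

We show that, for states between $C\log n$ and $n^{1-\epsilon}$ bits, the boundary between feasible and infeasible budgets for multiplication and sorting lies at
$$W\log(2T/W)=\Theta(n\log n).$$
A model can therefore think less by re-reading more, but only at an exponential exchange rate. The lower bound is unconditional and places no restriction on what the thoughts encode. Addition obeys the same law without random access to the input, and takes linear time with it (Table 1). So with random access, multiplication is provably harder than addition.

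**Table 1.** Optimal number of steps, for states between $C\log n$ and $n^{1-\epsilon}$ bits.

| Memory access | Addition | Multiplication, sorting |
|---|---|---|
| One pointer | $\Theta(n\log n)$ | $\Theta(n\log n)$ |
| One pointer, and random access to the input | $\Theta(n)$ | $\Theta(n\log n)$ |
| Two pointers, alternated freely | $\Theta(n)$ (Malach et al.) | not determined here |

### 1.1 Related Work

**Tool-Use and Chain-of-Thought.** Zubić et al. (2026) realize a universal tape controller as a selective SSM, without bounding the number of interactions. Zhao et al. (2026) prove resource trade-offs for agents that move or recompute blocks of data. Their bounds concern prescribed computation graphs, retrieval through a stack, and pointer chasing. Amiri et al. (2025) and Baliga and Kim (2026) study the scratchpad length needed for multiplication by hard-attention Transformers, which is a different model.

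**Tapes and Time–Space Trade-offs.** Polynomial lower bounds are known for Turing machines with one tape (Hennie, 1965), and with one work tape and a separate input head (Dietzfelbinger et al., 1991; Petersen, 2008). Our upper bounds show that appending removes the polynomial cost for our tasks. Time–space trade-offs for sorting and multiplication (Borodin and Cook, 1982; Abrahamson, 1991) allow random access, but give no superlinear bound once the memory is linear. Grohe and Schweikardt (2005) allow several tapes and bound the number of head reversals rather than steps.

**Bounds of Order $n\log n$.** Such bounds are known for on-line multiplication (Paterson et al., 1974) and for sorting indivisible records (Aggarwal and Vitter, 1988). Blelloch et al. (2016) obtain a read/write trade-off of the same shape as ours for fixed graphs such as the FFT. We need none of these restrictions. Some restriction on memory access is necessary, since multitape Turing machines can multiply in time $o(n\log n)$ (OpenAI, 2026).

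**Techniques.** We split a computation into small pieces that exchange little information, and apply the argument of Borodin and Cook to one piece. This strategy is familiar from VLSI lower bounds (Savage, 1984). Our main contribution is the splitting lemma for pointer-based memory, Lemma B.1. It uses min-hashing (Broder, 1997) over a sliding window, as in winnowing (Schleimer et al., 2003).

## 2 Theory

In this section we define the tasks, the agents and their budgets, and then state the two results.

**Definitions and Notation.** Logarithms are binary unless a base is shown. We fix a finite dictionary $\Sigma$ containing the digits and a few separators, a base $b\ge2$, and a number of pointers $k$. Constants may depend on these.

### 2.1 Arithmetic and Sorting Tasks

In $\mathrm{Add}_n$ and $\mathrm{Mult}_n$, the input is "$x+y=$" or "$x\times y=$", where $x,y$ are independent uniform $n$-digit numbers in base $b$. The output is the result, most significant digit first.

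In $\mathrm{Sort}_n$, a *key* consists of $\lceil2\log n\rceil$ bits and a comma, which is $\ell=\lceil2\log n\rceil+1$ tokens. The input is a uniform sequence of $N=\lfloor n/\ell\rfloor$ distinct keys, followed by "$=$". The output lists the keys in increasing order.

### 2.2 State Space Models with Pointer-Based Memory

A generalized state space model (GSSM), as defined by Malach et al., has a finite state set, an arbitrary update rule and a possibly random output rule. An **$s$-bit agent** is such a model with at most $2^s$ states, where $s\ge1$. It may depend on $n$.

The memory initially holds the input. In one step, the agent can append a thought, append an output token, or command a pointer to move by one cell, read, or return to the first cell. For the lower bound we also let it overwrite the cell under a pointer. Appendix A gives the details.

**Probes and Switches.** An agent *with probes* can also read any position of the original input in one step. Any fixed number of pointers that stay within the input can be replaced by probes, using $O(\log n)$ extra bits of state. A *switch* is a change of the pointer in use, or a return to the first cell.

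### 2.3 Budgets

**Definition 2.1.** A **budget** is a triple $(T,W,J)$ with $n\le W\le T$ and $J\ge0$. An agent **solves an instance within the budget** if it halts with the correct output after at most $T$ steps and $J$ switches, with at most $W$ cells in memory.

### 2.4 Main Results

**Agents that Rarely Switch Pointers Need Long Trajectories.** We start with the negative result. Probabilities are over the input and the randomness of the agent.

**Theorem 2.1.** *For every $\epsilon\in(0,1)$ there is $\kappa>0$ such that the following holds for all large $n$. Consider an $s$-bit agent and a budget with*
$$(J+1)s\le n^{1-\epsilon}\qquad\text{and}\qquad W\log(2T/W)\le\kappa\, n\log n.$$
*The agent solves $\mathrm{Mult}_n$ within the budget with probability at most $2^{-\kappa\sqrt n}$, even with probes, and likewise for $\mathrm{Sort}_n$. If it has no probes, the same holds for $\mathrm{Add}_n$.*

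Under these conditions on the state, switches and probes, an agent with constant success probability satisfies the following.

1. It needs $T=\Omega(n\log n)$ steps.
2. If $T\le n(\log n)^{O(1)}$, it needs $\Omega(n\log n/\log\log n)$ thought tokens.
3. If it uses $O(n)$ thought tokens, it needs $n^{1+\Omega(1)}$ tool calls.

The theorem applies to every fixed GSSM, so no choice of training data or learning algorithm avoids these costs.

The proof starts from the fact that each new cell is written while the pointer rests on one older cell. Every cell therefore has a single chain of ancestors. We assign it to a worker determined by a window of this chain, so that most cells get the same worker as their parent. A cell visited $v$ times takes up at most about $\log v$ positions in a window of length $\Theta(\log n)$. Under a small budget, each worker then reads little of the input and receives little from the others. Yet some worker must produce many correct output tokens, which is very unlikely. The full proof is in Appendix B.1.

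**One Pointer and a Small State Attain the Trade-off.** The positive result uses only the original tool.

**Theorem 2.2.** *The following hold for deterministic agents with one pointer and no switches, probes or overwriting.*

1. *There is a constant $C$ with the following property for each of the three tasks and all large $n$. If $Cn\le W\le T$ and $W\log(2T/W)\ge Cn\log n$, then some agent with at most $C\log n$ bits of state, depending on $n,W,T$, solves every instance within budget $(T,W,0)$.*
2. *For each of addition and sorting, a single GSSM, independent of $n$, solves every instance in $O(n\log n)$ steps.*

The algorithms are radix sort and the FFT. With radix $d$, each of $O(\log_d n)$ stages reads the previous array $d$ times and writes the next array once. The proof is in Appendix B.2.

Together, the theorems show that for multiplication and sorting, random access to the input, overwriting, and a state of $n^{0.99}$ bits improve the budgets of a one-pointer agent by only constant factors.

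## 3 Conclusion and Discussion

Tools let an SSM solve long problems, but the interface determines the cost. With one pointer into the thoughts, the linear-length trajectories known for addition cannot be extended to full multiplication or sorting. A logarithmic overhead suffices for a logarithmic state, provided the model may also write $\Theta(n\log n)$ thoughts. Capping the chain of thought at linear length makes the overhead polynomial.

Two limitations remain. First, we prove no lower bound for agents that alternate freely between pointers inside their thoughts, as the $n\times2$ multiplication algorithm of Malach et al. does. For addition the bound is false in that setting, and for multiplication and sorting we leave it open. Second, our multiplication agent uses $O(\log n)$ bits of state, and we do not know whether a fixed GSSM can match it.

## A More Definitions

**Runs.** The agent first reads the input, so its initial state may depend on all of it. All pointers start at cell 1. At step $t$, the agent chooses an action from its state and fresh randomness, and updates its state from the action and any observation. A move that would leave the memory has no effect. Overwriting changes neither the output stream nor the answers to probes.

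The *head* is the pointer named in the latest pointer command, initially pointer 1. A switch is a step that changes which pointer is the head, or returns it to cell 1. Let $p_t$ be the position of the head after step $t$. We say that step $t$ **visits** $p_t$, whatever its action. It reads or overwrites no other cell of the memory, and $|p_t-p_{t-1}|\le1$ unless it is a switch.

For a non-input cell $c$, let $\tau(c)$ be the step that appended it. The **parent** of a step visiting $c$ is $\tau(c)$, which is an earlier step.

A *configuration* consists of the step number, the state, the pointer positions, the identity of the head, the memory length and the number of outputs so far. For $T\le n^2$ it takes $O(s+\log n)$ bits.

**Scripts.** Fix the agent and the randomness of every step. Divide the input into a left and a right part: at the operator for arithmetic, and in the middle for sorting. A **script** consists of:

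- a flag, equal to *left*, *right* or *none*;
- a list of *phases*, each given by a starting configuration, a number of steps and a number of outputs;
- a list of symbols.

To **play** a script on an input, simulate its phases in order. Keep a table of the latest contents of all cells appended or visited during the play. When a step visits a cell missing from the table, take its content from the input if the cell lies in the flagged part. Otherwise take the next listed symbol. Answer probes from the input. The play fails if the script is inconsistent with the simulation.

The phases name a set of output indices, the *claim* of the script, which does not depend on the input. A play that does not fail gives a token for each claimed index. It reads at most two input symbols per step.

For $T\le n^2$, we fix a self-delimiting encoding that uses between $\log n$ and $O(s+\log n)$ bits per phase and $O(1)$ bits per listed symbol.

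## B Proofs

### B.1 Proof of Theorem 2.1

We first split an arbitrary run into scripts. We then show that a short script cannot produce many correct outputs. Write $\Phi=W\log(2T/W)$.

**Lemma B.1.** *Consider a run with at most $T$ steps, $W\le T$ cells and $J$ switches. Let $m,\beta,P$ be positive integers and put $q=2mT/P+2$. There is a family of scripts whose plays, on the input of the run, together reproduce each step exactly once, such that:*

1. *there are at most $T/\beta+q+2$ scripts, each with at most $2P$ steps;*
2. *they have at most $32^m(J+2T/\beta+q+3)$ phases in total;*
3. *they list at most $4\Phi/m+\beta q$ symbols in total.*

*Proof.* Let $v(c)$ be the number of visits to cell $c$, and let $\omega(c)$ be the least integer $j\ge1$ with $v(c)\le2^j$. Then $\omega(c)\le1+\log(1+v(c))$. Padding to $W$ cells and using concavity gives
$$\sum_c\omega(c)\le W\bigl(1+\log(1+T/W)\bigr)\le2\Phi.\tag{B.1}$$

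**Step 1: Blocks and tiles.** Cut the final memory after every position in one residue class modulo $\beta$. By averaging, we can choose the class so that at most $T/\beta$ non-switch steps cross a cut. This gives at most $T/\beta+2$ *blocks*, each of at most $\beta$ cells.

Let $\mu(t)$ count the steps that reach $t$ by fewer than $m$ parent links, including $t$ itself. Then $\sum_t\mu(t)\le mT$. Call a block *heavy* if the steps visiting it have total $\mu$ greater than $P$, or if it contains the last cell of either input part. The other blocks are *light*. A light block lies within one input part or contains no input cell. In the second case we call the block and its cells *ordinary*.

We partition the steps into *tiles*. All visits to a light block form one tile. For a heavy block, go through its visits in time order, and close the current tile as soon as its total $\mu$ reaches $P$. At most $mT/P$ tiles are closed in this way. Each of the at most $mT/P+2$ heavy blocks has at most one further tile. So heavy blocks have at most $q$ tiles, and there are at most $T/\beta+q+2$ tiles altogether.

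**Step 2: Words.** We give each step $t$ a word $w_t$ of length $m$ whose letters are tiles. If $p_t$ is not ordinary, every letter is the tile of $t$. For an ordinary cell $c$ we define a word $w^c$, and give it to every step that visits $c$.

Call $w_{\tau(c)}$ the *source word* of $c$. For $1\le a<m$, an *$a$-fragment* is a maximal interval of cells, within an ordinary block, whose source words agree in their first $a$ letters. The *$j$-core* of a fragment is the smallest interval containing all of its cells with $\omega\le j$, and may be empty. Let $\delta_a(c)$ be the least $j\ge1$ such that $c$ lies in the $j$-core of its $a$-fragment. Fragments shrink as $a$ grows, so
$$1\le\delta_1(c)\le\delta_2(c)\le\dots\le\delta_{m-1}(c)\le\omega(c).\tag{B.2}$$

Whenever $a+\delta_a(c)\le m$, copy letter $a$ of the source word to position $a+\delta_a(c)$ of $w^c$. These positions are distinct by (B.2). Fill all other positions with the tile of the block of $c$. The definition is not circular, since letter $i$ of any word depends only on the first $i-1$ letters of the words.

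We record two properties. The first follows from (B.2), and the second by induction on the position of the letter.

- **(P1)** The word $w^c$ contains the first $\max(0,m-\omega(c))$ letters of its source word as a subsequence.
- **(P2)** If tile $u$ occurs in $w_t$, then a chain of fewer than $m$ parent links leads from $t$ to a step of $u$. All steps of the chain except possibly the last visit ordinary cells.

**Step 3: The word changes rarely.** Let $M_i$ be the number of blocks plus the number of maximal time intervals on which the first $i$ letters of $w_t$ are constant. Since $\tau$ is increasing, there are at most $M_a$ $a$-fragments.

Suppose the first $i$ letters change between steps $t-1$ and $t$. At most $J+T/\beta+q$ such steps $t$ are switches, cross a cut, or start a tile of a heavy block. At any other such step, the head moves between adjacent cells $c,c'$ of one ordinary block.

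*Claim:* for some $a,j$ with $a+j\le i$, the $j$-core of some $a$-fragment contains exactly one of $c,c'$.

Suppose not. If $a+\delta_a(c)\le i$, then $c'$ lies in the $\delta_a(c)$-core of the $a$-fragment of $c$. So the two cells share their $a$-fragment and $\delta_a(c')\le\delta_a(c)$. The same reasoning with the cells exchanged gives equality. Both words therefore copy the same letters into the same positions up to $i$, and they have the same filler. This contradicts the change, and proves the claim.

A move into or out of a $j$-core ends or starts at one of its two endpoints. Each endpoint has at most $2^j$ visits, so there are at most $4\cdot2^j$ such moves. With $B=J+2T/\beta+q+3$ we obtain
$$M_i\le B+\sum_{a<i}M_a\sum_{j=1}^{i-a}4\cdot2^j\le B+8\sum_{a<i}2^{i-a}M_a.$$
Hence $M_i\le32^{i-1}B$. Indeed $M_1\le B$, and for $i\ge2$ induction bounds the right side by $B+\frac8{15}32^{i-1}B\le32^{i-1}B$.

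**Step 4: Owners.** Associate with each word the set of $m$ pairs
$$S(w)=\{(u,r): r\ge1,\ u\text{ occurs at least }r\text{ times in }w\}.$$
Order all pairs uniformly at random. The *owner* of a word is the tile in the least pair of $S(w)$. A step has the owner of its word.

For an ordinary cell $c$, (P1) shows that $S(w^c)$ and $S(w_{\tau(c)})$ have symmetric difference at most $2\omega(c)$. Their union has size at least $m$, so their least elements differ with probability at most $2\omega(c)/m$. By (B.1), we can fix an order under which $w^c$ and $w_{\tau(c)}$ have different owners for at most $4\Phi/m$ ordinary cells.

Each tile $u$ owns at most $2P$ steps. To see this, count the chains in (P2). For the tile of a light block there are at most $\sum_{t\in u}\mu(t)\le P$. For a tile of a heavy block, with last step $t^*$, at most $P-1$ chains end at its other steps. A chain of positive length ending at $t^*$ passes through a visit to the cell appended by $t^*$. That cell must be ordinary, so its block is light, and there are at most $P$ such chains. Adding $t^*$ itself gives at most $2P$.

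**Step 5: Scripts.** Make one script for each tile $u$ that owns a step. Its phases are the maximal time intervals owned by $u$. If $u$ is the tile of a light input block, its flag is the part containing that block. Otherwise its flag is *none*. Its list holds the true contents of the cells requested by the play, at the times they are requested.

We check that the play is faithful. A flagged script visits no input cells outside its own block, and no other script visits that block. So the symbols it takes from the input are current.

Next suppose that $u$ owns a step $t$ that appends or visits $c$, and a later step $t'$ that visits $c$. We show that $u$ owns every visit to $c$ in between, so that its table stays current. If $c$ is in a light block, all its visits have the same owner. If $c$ is in a heavy block, then $t'$ belongs to tile $u$. By (P2), $t$ is no earlier than the first step of that tile. Every visit to the block between $t$ and $t'$ therefore belongs to tile $u$, and is owned by it.

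Item 1 now follows from Steps 1 and 4. Item 2 follows from Step 3, since the owner can change only when the word does. For item 3, an ordinary cell $c$ is listed at most once, and only if $w^c$ and $w_{\tau(c)}$ have different owners. Each tile of a heavy block lists at most $\beta$ cells of that block. No other cells are listed. ∎

The next lemma is the task-specific part of the Borodin–Cook method. The estimate for multiplication is a standard mixing argument; compare Mansour et al. (1993) and Baliga and Kim (2026).

**Lemma B.2.** *Fix $\eta\in(0,1)$ and put $\alpha=\eta/15$. For $\mathrm{Mult}_n$ or $\mathrm{Sort}_n$ with $n$ large, there is an interval $H$ of at least $n/5$ output indices with the following property. Let $Q\subseteq H$ have size at least $\sqrt n$ and be a union of at most $|Q|/(10\log n)$ intervals. Then a decision tree that reads at most $D=\lfloor n^{1-\eta}\rfloor$ input symbols predicts all output tokens in $Q$ with probability at most $2^{-\alpha|Q|}$.*

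*Proof.* **Multiplication.** Let $g=\lfloor n/4\rfloor$ and $H=\{n+1,\dots,n+g-1\}$. The product has $2n-1$ or $2n$ digits. In either case, the tokens indexed by $H$ are among its coefficients of $b^{n-g},\dots,b^{n-1}$. These $g$ digits specify which interval of length $b^{-g}$ contains $\theta=xy/b^n\bmod1$.

Condition on a reachable leaf of the tree. Then $(x,y)$ is uniform on a product set $X\times Y$ of size at least $b^{2n-2-D}$. For an integer $\xi\ge1$, let $F$ be the matrix with entries $e^{2\pi i\xi xy/b^n}$, for $0\le x,y<b^n$. The matrix $FF^*$ is nonnegative with row sums $b^n\gcd(\xi,b^n)$. So $\|F\|\le\sqrt{\xi b^n}$, and
$$\bigl|\mathbb E\,e^{2\pi i\xi\theta}\bigr|\le\frac{\|F\|}{\sqrt{|X||Y|}}\le\sqrt\xi\;b^{(D+2-n)/2}.$$

The inequality of Erdős and Turán (1948) states that, for an absolute constant $C_0$, any interval $I\subseteq[0,1)$ and any integer $K\ge1$,
$$\bigl|\Pr[\theta\in I]-|I|\bigr|\le C_0\Bigl(\frac1K+\sum_{\xi=1}^K\frac{|\mathbb E\,e^{2\pi i\xi\theta}|}{\xi}\Bigr).$$
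Take $K=b^g$. The sum is at most $2b^{(g+D+2-n)/2}\le b^{-g}$ for large $n$. So each value of the $g$ digits has probability $O(b^{-g})$. Summing over the digits outside $Q$ and the two possible lengths, the prediction is correct with probability $O(b^{-|Q|})\le2^{-\alpha|Q|}$.

**Sorting.** Let $H$ consist of all output indices. Each interval of $Q$ has fewer than $2\ell\le5\log n$ tokens in incomplete keys. So $Q$ covers $r\ge|Q|/(2\ell)\ge|Q|/(5\log n)$ complete keys, whose ranks are fixed by $Q$. We may assume that the tree reads exactly $D$ whole keys. If it predicts correctly, one of two events occurs.

The first event is that it reads at least $r/2$ of the keys with these ranks. Given the set of input keys, their order is uniform, so the keys read form a uniform $D$-subset. This event has probability at most $2^r(D/N)^{r/2}$.

The second event is that at least $r/2$ of its predictions are distinct unread input keys. Given the leaf, the predictions are fixed and the unread keys form a uniform subset of the remaining values. There are at least $n^2$ possible keys, so this event has probability at most $2^r(N/n^2)^{r/2}$.

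Since $N/n^2\le D/N=O(n^{-\eta}\log n)$, the total is at most $n^{-\eta r/3}\le2^{-\alpha|Q|}$ for large $n$. ∎

*Proof of Theorem 2.1.* We may assume $\epsilon\le1/2$. Put $\eta=\epsilon/6$ and $\alpha=\eta/15$, and take $\kappa\le\eta/2$. It suffices to prove the bound for each fixing of the agent's randomness.

From $W\ge n$ and $\Phi\le\kappa n\log n$ we get $W\le\kappa n\log n$ and $2T/W\le n^\kappa$. So $T\le n^{1+\eta}$ for large $n$. Apply Lemma B.1 to a run within the budget, with
$$m=\lfloor(\eta/5)\log n\rfloor,\qquad\beta=\lceil n^{1-3\eta}\rceil,\qquad P=\lfloor n^{1-\eta}/4\rfloor.$$
Here $T/\beta\le n^{4\eta}$, $q=O(n^{2\eta}\log n)$ and $32^m\le n^\eta$. We obtain the following.

- There are $O(n^{4\eta})=O(n^{1/3})$ scripts, each reading at most $4P\le n^{1-\eta}$ input symbols.
- There are $O((J+1)n^{5\eta})$ phases. Since $(J+1)s\le n^{1-6\eta}$, they take $o(n)$ bits in total.
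- There are at most $(20\kappa/\eta+o(1))n$ listed symbols.

Choose $\kappa$ so small that the scripts have total length at most $\alpha n/20$ bits.

**Multiplication and sorting.** Consider a script with at most $2P$ steps and length $\lambda$ bits, whose claim meets $H$ in $z$ indices. Call it *productive* if $z\ge\max(\sqrt n,\,2\lambda/\alpha)$. The unproductive scripts of a run claim at most $O(n^{5/6})+n/10<|H|$ indices of $H$. So every successful run has a productive script whose play is correct.

A productive script has at most $\lambda/\log n\le z/(10\log n)$ phases, and each phase claims an interval. Its play is a decision tree of depth at most $4P$, so Lemma B.2 applies. For a given $z$ there are at most $2^{1+\alpha z/2}$ productive scripts. The success probability is therefore at most
$$\sum_{z\ge\sqrt n}2^{1+\alpha z/2}\,2^{-\alpha z}=2^{-\Omega(\sqrt n)}.$$

**Addition.** Without probes, a script flagged *left* reads only $x$, and any other script reads at most $y$. Fix a family whose claims partition the indices of an output of length $n$ or $n+1$. One of these two groups of scripts claims at most $(n+1)/2$ indices. Suppose it is the first; the other case is symmetric.

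On inputs where the family is correct, $y$ and the digits at these indices determine $x+y$, and hence $x$. So the family is correct with probability at most $b^{(n+1)/2}/b^{n-1}$. There are at most $2^{1+\alpha n/20}$ families, so the success probability is $2^{-\Omega(n)}$.

Decreasing $\kappa$ if necessary completes the proof. ∎

### B.2 Proof of Theorem 2.2

*Proof of part 1.* We show that for each integer $2\le d\le n$, the tasks can be solved with $C_1n\log_dn$ cells and $C_1dn\log_dn$ steps, for a constant $C_1$.

This suffices. Take $d=\min(n,\lfloor2T/W\rfloor)$ and $C\ge4C_1$. Either $d=n$ or $\log d\ge\frac12\log(2T/W)$. In both cases the hypotheses give $W\ge2C_1n\log_dn$, and we also have $T\ge dW/2$.

The state holds a constant number of $O(\log n)$-bit integers, including the pointer position. The agent works on arrays of $O(n/\log n)$ entries, each of $O(\log n)$ tokens. A *scan* walks to one end of the latest complete array and reads through it, appending as it goes. It takes $O(n)$ steps. A *stage* uses at most $d$ scans to append the next array. It remains to solve each task in $O(\log_dn)$ stages.

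**Sorting.** View the keys as numbers in base $d$, and use one stage per digit, least significant first. Scan $j$, for $0\le j<d$, copies the keys whose current digit is $j$. This is stable radix sort. A last scan outputs the keys. By tagging entries with their destinations, the same procedure applies any prescribed permutation to an array.

**Addition.** Group the digits of each operand into entries of $\lceil\log_bn\rceil$ digits. Permute the entries so that matching ones are adjacent, least significant first. One scan adds them with a carry, and a backward scan outputs the result without leading zeros.

**Multiplication.** We use the finite-field transform of Pollard (1971), arranged as in Pease (1968). Group the digits as above, so that the entries are coefficients of two polynomials and are smaller than $bn$. Let $L=O(n/\log n)$ be a power of two that is at least twice the number of entries per operand.

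Linnik's theorem (1944) states that the least prime congruent to 1 modulo $M$ is at most $M^{O(1)}$. Apply it to the least power of two $M>L(bn)^2$. This gives a prime $p=n^{O(1)}$ that exceeds every coefficient of the product polynomial, and an element $\zeta\in\mathbb F_p$ of order $L$.

To transform a polynomial $f$ of degree less than $L$, we maintain a power of two $E$ and the array of remainders
$$f_{E,r}=f\bmod\bigl(X^{L/E}-\zeta^{rL/E}\bigr),\qquad r=0,\dots,E-1,$$
each with its coefficients in bit-reversed order. One permutation sets this up for $E=1$. To pass to $E'=eE$, where $e\le\min(d,L/E)$ is a power of two, use the identity
$$f_{E',r'}[i]=\sum_{l=0}^{e-1}\zeta^{\,lr'L/E'}\,f_{E,r}[i+lL/E'],\qquad r'=r+jE,\quad0\le j<e.$$
The $e$ coefficients in this sum are adjacent in the array, and these groups appear in bit-reversed order of $i$. So scan $j$, with one accumulator, appends the remainders with indices $jE,\dots,jE+E-1$ in the required order. Taking $e$ as large as possible, we reach $E=L$ in $O(\log_dn)$ stages. The array then holds the values $f(\zeta^r)$.

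Pair the coefficients of the two operands by a permutation, and transform both together. Multiply each pair in one scan. Transform the result with $\zeta^{-1}$ and divide by $L$, which gives the coefficients of the product. One scan propagates carries, and a backward scan outputs the digits without leading zeros. ∎

*Proof of part 2.* Both models first append a marker and a copy of the input, and they end each list with a marker. A finite control can then scan the latest complete list in either direction.

**Addition.** A *record* consists of two fields of digits, each followed by a separator. A backward scan writes one record holding the two operands, least significant digit first. Each round scans the list twice, copying all separators both times. The first scan copies digits $1,3,5,\dots$ of every field, and the second copies digits $2,4,6,\dots$.

By induction, after $i$ rounds there are $2^i$ records, and record $r$, counted from zero, holds the digits whose place is congruent to $r$ modulo $2^i$. The model stops when no field has two digits. This takes $\lceil\log n\rceil$ rounds, on lists of length $O(n)$. One scan now adds with a carry, reading empty fields as zero. A backward scan outputs the sum without leading zeros.

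**Sorting.** A backward scan writes the keys least significant bit first, with a sentinel after the bits of each key. Each round copies first the keys that begin with 1 and then those that begin with 0, moving this bit to just before the comma. After $\ell-1$ rounds the sentinels are in front, which the model detects. The list is then in decreasing order, with each key still reversed. A backward scan outputs the keys in increasing order, dropping the sentinels and placing a comma after each key. Each round takes $O(n)$ steps. ∎
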